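# Possibility and Impossibility of Fairness under Mechanism Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a classifier trained in one domain can be guaranteed to satisfy equalized odds in every domain that a causal graph allows, with no data from those domains. The known graphical conditions are only sufficient, and they concern feature selection. We give necessary and sufficient conditions that cover all randomized classifiers, any set of shifting mechanisms, and arbitrary hidden confounding among the features and the label. A polynomial-time test sorts graphs into three classes. In the first, an informative classifier has the same error rates in all groups and all domains. In the second, an informative classifier stays exactly fair, but its error rates must vary with the domain. In the third, a classifier that stays fair is no better than a coin flip. These statements hold for almost every source model with an exogenous sensitive attribute that influences the label. The impossibility statements also require large enough finite state spaces.

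## 1 Introduction

A model that is fair in the hospital where it was trained can be unfair in the next one. Singh, Singh, Mhasawade and Chunara [1] proposed guarding against this before deployment. The modeller draws a causal graph and marks the mechanisms that may change. The method then looks for features $\mathbf S$ that satisfy two independence conditions with the domain indicator $C$. For equalized odds these are $C\perp Y\mid \mathbf S$ and $C\perp \mathbf S\mid Y,A$.

Often no useful features qualify. Schrouff et al. [2] tested the structure of real shifts in dermatology and intensive care, and found that several mechanisms changed at once. In both applications the conditions gave no nontrivial predictor. This leaves a basic question. When feature selection fails, can another classifier succeed, or is a fairness guarantee impossible?

**Contributions.** We answer this question for equalized odds. Theorem 1 gives two graphical conditions that decide whether an informative classifier can stay fair, and whether its error rates can also stay fixed. When such a classifier exists we construct it. The constructions handle label shift and shifts in direct causes of the outcome, and they can use features whose own mechanisms change. When none exists, we show that allowing a fairness violation of $\epsilon$ buys only $O(\epsilon)$ predictive power. Theorem 2 determines the linear span of all possible target distributions. It yields an exact test for the invariance of a classifier's group-wise error, selection rate, or true positive or negative rate.

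## 2 Related work

**Fairness.** Equalized odds is due to Hardt, Price and Srebro [3], who use randomization to match error rates across groups. Our simplest construction applies this idea within each value of a set of covariates, using the Rogan–Gladen correction [4].

**Domain adaptation.** Causal methods obtain stable predictors from invariant conditionals [5, 6] or identified interventional distributions [7]. Complete algorithms decide whether a given causal effect transports [8]. Jalaldoust, Bellot and Bareinboim [9] bound and optimize worst-case target risk numerically, over all models compatible with the source. We also range over compatible models, but ask whether any classifier with a given property exists.

Our tools come from causal identification. We use the factorization of Tian and Pearl [10]. Our reductions are a restricted form of fixing [11], limited to operations that are linear in the unknown target distribution. Lemma 5 adapts the parity constructions of Shpitser and Pearl [12] and the perturbations of Evans [13].

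**Fairness and domain adaptation.** The closest work is [1], discussed above. Chen et al. [14] bound the change in unfairness under shifts of bounded size. Asiaee and Aryan [15] study shifts in group-specific prevalence, under which error rates are invariant. Kichutkin and Marx [16] characterize the shifts that preserve path-specific fairness for linear predictors in a four-variable model. We know of no earlier necessary and sufficient criterion for the existence of a fair classifier under graphically specified shifts.

## 3 Problem setup

Let $\mathbf X$ be a non-empty set of features, $Y\in\{0,1\}$ the label, and $A$ the sensitive attribute. Write $V=\mathbf X\cup\{Y\}$ and $n=|V|$. Every variable takes finitely many values, and at least two. We write $x$ for a joint value of $V\cup\{A\}$, with $a=x_A$ and $y=x_Y$.

The causal graph is acyclic and may have bidirected edges. The context variable $C$ points to the nodes whose mechanisms can change. We call those in $V$ *mutable*, denote their set by $M$, and then omit $C$. **Throughout, $A$ has no parents, has no bidirected edges, and is an ancestor of $Y$.** All distributions are conditional on $A$, so group proportions may always shift.

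A *model* $\theta$ has an independent finite latent variable $\xi_e$ on each bidirected edge. It also has a mechanism $\theta_v$ for each $v\in V$, giving the probability of $x_v$ conditional on the parents of $v$ and the latents at $v$. A *target* of a model replaces the mechanisms in $M$ by arbitrary strictly positive ones.

The source model has strictly positive parameters and induces a distribution $P$. The learner knows $P$ and the graph, but not the source model. A guarantee must therefore cover
$$\mathcal Q(P)=\{\text{distributions induced by targets of models that induce }P\}.$$
Each such distribution is at least a positive multiple of $P$, so it is positive. "Almost every source model" refers to Lebesgue measure on the parameters, with the state spaces fixed.

### 3.1 Fair classifier

A classifier is a function $f(x)\in[0,1]$ that does not depend on $y$. It gives the probability of predicting 1. Put
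$$\langle h,\mu\rangle_{a,y}=\sum_{x:\,x_A=a,\ x_Y=y}h(x)\mu(x),\qquad r_{a,y}(f,Q)=\frac{\langle f,Q\rangle_{a,y}}{\langle 1,Q\rangle_{a,y}} .$$
Thus $r_{a,1}$ and $r_{a,0}$ are the true and false positive rates in group $a$.

**Definition 3.1.** A classifier is *robustly fair* if, for every $Q\in\mathcal Q(P)$ and both $y$, the rate $r_{a,y}(f,Q)$ does not depend on $a$. It is *stable* if the rate depends on neither $a$ nor $Q$.

**Definition 3.2.** A robustly fair classifier is *informative* if $r_{a,1}(f,P)\ne r_{a,0}(f,P)$.

Our question is: **for which graphs does an informative robustly fair classifier exist, and when can it be stable?**

### 3.2 An illustrative example

The flu example of [1] has exposure $X_1$ and temperature $X_2$. Its edges are $A\to X_1$, $\{A,X_1\}\to Y$ and $\{A,X_1,Y\}\to X_2$. Suppose that $M=\{X_1,Y\}$. Then no feature set separates $C$ from $Y$.

For each $(a,x_1)$, choose a set $F$ of temperatures maximizing
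$$\gamma_{a,x_1}=P(F\mid a,x_1,Y{=}1)-P(F\mid a,x_1,Y{=}0).$$
Suppose that $\gamma=\min\gamma_{a,x_1}$ is positive, and define
$$g=\frac{\mathbb 1\{x_2\in F\}-P(F\mid a,x_1,Y{=}0)}{\gamma_{a,x_1}},\qquad f=\frac12+\frac\gamma2\Big(g-\frac12\Big)\in[0,1].$$
In every domain $\mathbb E[g\mid a,x_1,y]=y$. Hence $f$ is stable, and its two rates differ by $\gamma/2$. No classifier, fair or not, can guarantee a gap above $\gamma$ in every group, because a target can concentrate on the worst value of $x_1$.

Now delete the edges $X_1\to Y$ and $A\to X_2$, and let $M=\{Y,X_2\}$. For any small function $\varphi$, the classifier $\frac12+\varphi(x_1,x_2)/P(x_1\mid a)$ has rates
$$\frac12+\sum_{x_1,x_2}\varphi(x_1,x_2)\,Q(x_2\mid x_1,y).$$
These rates change with the domain, but they change equally for all groups. Fairness can therefore transfer even when error rates do not.

## 4 Joint causal graphs and domain adaptation

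For $K\subseteq V$, let $\mathrm{fa}(K)$ consist of $K$ and its parents, possibly including $A$. A *sink* of $K$ is a node of $K$ with no child in $K$. The *districts* of $K$ are its connected components under the bidirected edges within $K$. We call $K$ *exposed* if each of its districts contains a mutable node. Unions of exposed sets are exposed, so each $K$ has a largest exposed subset, $\mathrm{core}(K)$. It is the union of the districts of $K$ that meet $M$.

The *kernel* of $K$ is $\theta[K]=\mathbb E_\xi\prod_{v\in K}\theta_v$, a function of $x_{\mathrm{fa}(K)}$. The induced distribution is $\theta[V]$. We write $P[K]$ and $Q[K]$ for the kernels of the models behind $P$ and $Q$. They are positive because $\theta[K]\ge\theta[V]$. Three facts are standard [10].

- The kernel $\theta[K]$ is the product of the kernels of the districts of $K$.
- If $s$ is a sink of $K$, then $\sum_{x_s}\theta[K]=\theta[K\setminus s]$.
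- The kernel of each district of $K$ is a product of ratios of marginal sums of $\theta[K]$.

A *reduction* $\pi$ starts with the set $V$ and a function $\mu(x)$. It applies a sequence of moves of two kinds.

- **Drop:** remove a sink $s$ of the current set, and sum the function over $x_s$.
- **Cut:** remove a district $D$ of the current set that contains no mutable node, and divide the function by $P[D]$.

Write $\Phi_\pi\mu$ for the resulting function. The reduction *protects* $Z$ if it drops no node of $Z$. By the three facts and induction, every divisor is determined by $P$ and is the same in all targets. If $\pi$ ends at $K$, then
$$\Phi_\pi Q=Q[K]\qquad\text{for all }Q\in\mathcal Q(P).\tag{1}$$

## 5 Fair domain adaptation

Let $\mathrm{An}$ be the set of ancestors of $Y$ in $V$, including $Y$. Let $D_Y$ be the district of $\mathrm{An}$ containing $Y$, and define
$$U=\mathrm{core}(\mathrm{An}),\qquad B=\mathrm{fa}(U)\cup\{A,Y\}.$$
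Shifts act on the label's distribution only through the kernel of $U$, which involves only variables in $B$.

A *probe* is a node outside $\mathrm{An}$ that is a child of $Y$ or has a bidirected edge to $D_Y$. The *hull* $H(R)$ of a probe $R$ is the largest exposed set whose sinks all lie in $B\cup\{R\}$. It exists because such sets are closed under union, and it contains $U$. A probe is *free* if $R\notin H(R)$.

**Condition 1 (Stable signal).** Either $\mathrm{fa}(D_Y)\not\subseteq B$, or some probe is free.

**Condition 2 (Shared signal).** For some child $R$ of $Y$, the set $J=H(R)\setminus U$ has no bidirected edge to $U$ and satisfies $\mathrm{fa}(J)\cap B=\{Y\}$.

### 5.1 Existence of fair classifiers

Call the source state spaces *rich* if each feature in $B$ has at least $2n$ values and each latent has at least as many values as $\mathbf X$ has joint values.

**Theorem 1 (Trichotomy).** *Suppose that the state spaces are rich. The following hold for almost every source model.*

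*(a) If Condition 1 holds, there is an informative stable classifier.*

*(b) If Condition 1 fails and Condition 2 holds, there is an informative robustly fair classifier, but no informative stable one.*

*(c) If both conditions fail, no robustly fair classifier is informative. Moreover, there is a constant $\Lambda$, depending on the source model, with the following property. If the rates of a classifier differ between groups by at most $\epsilon$ throughout $\mathcal Q(P)$, then $|r_{a,1}-r_{a,0}|\le\Lambda\epsilon$ in every group and every target of the source model.*

*The existence claims do not need richness, and the classifiers are explicit functions of $P$.*

***Proof sketch.*** For existence, a reduction supplies weights that isolate a kernel depending on $Y$. We choose the weights so that they do not involve the unseen label and do not alter the base rates.

For non-existence, we first show that a robustly fair classifier's rates cannot respond to any mechanism upstream of the label. We then build two signed combinations of targets, one for each label, that agree on the features in $\mathrm{An}$ and have the same nonzero mass. We expand their difference over reductions. When the conditions fail, the classifier is orthogonal to every term, which forces its two rates to be equal. Full proofs are in Appendices C–E. ∎

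### 5.2 All invariant statistics

Let $\mathcal W(P)$ be the linear space of functions $\mu$ with the following property. For each exposed $K$, all reductions ending at $K$ give the same function $\Phi_\pi\mu$, and this function depends only on $x_{\mathrm{fa}(K)}$. These are finitely many linear equations with coefficients computed from $P$.

**Theorem 2 (Span of the targets).** *For every positive source model, $\operatorname{span}\mathcal Q(P)=\mathcal W(P)$.*

This result needs neither genericity nor richness. Let $F$ be the event $\{A=a\}$ or $\{A=a,Y=y\}$. Theorem 2 says that $\mathbb E_Q[h\mid F]=c$ in every domain exactly when $(h-c)\mathbb 1_F$ is orthogonal to $\mathcal W(P)$. This covers group-wise error and the rates in demographic parity, equal opportunity and equalized odds.

In particular, the stable classifier that minimizes a weighted sum of its two error rates solves the linear program
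$$\min_{0\le f\le1,\ c_0,\,c_1}\ \lambda c_0+(1-\lambda)(1-c_1)\quad\text{s.t.}\quad\langle f-c_y,\mu\rangle_{a,y}=0,\tag{2}$$
where the constraints range over all $a$, $y$ and a basis of $\mathcal W(P)$.

### 5.3 The conditions without hidden confounding

Without bidirected edges, $B$ consists of $A$, $Y$, the mutable nodes of $\mathrm{An}$, and the parents of those nodes. Condition 1 says that **$Y$ has a parent outside $B$ or a child that is not mutable.** One unshifted symptom is thus enough, whatever else changes. In Condition 2, $J$ consists of the nodes outside $\mathrm{An}$ that reach $R$ by a directed path of mutable nodes.

### 5.4 Proposed algorithm

1. Compute $U$, $B$, $D_Y$ and the probes.
2. For each probe $R$, drop and cut while protecting $B\cup\{R\}$, until no move remains. The result is $H(R)$, by Lemma 1.
3. If Condition 1 holds, return the classifier of Appendix D.1 or D.2, or solve (2).
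4. Otherwise, if Condition 2 holds, return the classifier of Appendix D.3.
5. Otherwise, report case (c).

Deciding the case takes $O(n^4)$ time, with no search over feature subsets.

Each classifier in Appendix D has the form $\frac12+h/(2\max|h|)$, where $h$ is a rational function of $P$. Estimating $P$ from $N$ samples changes such a classifier by $O_p(N^{-1/2})$ in the maximum norm. Its fairness violation is then $O_p(N^{-1/2})$ in all targets simultaneously.

## 6 Case studies

We apply the criterion to several graphs. Statements of impossibility are under the hypotheses of Theorem 1.

**Flu.** In the original graph of Section 3.2, both $M=\{X_2\}$ and $M=\{X_1,Y\}$ give case (a). The choice $M=\{X_1,X_2\}$ gives case (c). The modified graph in that section gives case (b).

**Dermatology.** The graph in [2] has edges $A\to Y$ and $\{A,Y\}\to X$, with $Y$ and the image $X$ mutable. The only probe is mutable and has parent $A$, so this is case (c).

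**Intensive care.** In the second graph of [2], the parents of $Y$ are $A$, comorbidities and treatments. The last two are mutable, and there are no probes. This is also case (c). In both graphs, the failure observed for feature selection extends to all classifiers.

**A confounded symptom.** Take $A\to Y\to X_3$, $X_1\to X_2\to X_3$ and $X_1\leftrightarrow X_3$, with $M=\{Y,X_1\}$. No set of observed variables d-separates $X_3$ from $C$. Yet we can cut $\{X_2\}$, drop $X_1$, and cut $\{X_3\}$. Thus $X_3$ is free, and this is case (a).

## 7 Limitations and Discussion

**Scope.** The graph must be known. Theorem 1 does not cover a confounded sensitive attribute or continuous variables. We do not claim impossibility for small state spaces or for exceptional sources.

**Usefulness of the classifiers.** An informative classifier need not be accurate, and small weights can make its advantage slight. Program (2) finds the best stable classifier, but its size is exponential in $n$. Our classifiers also randomize and use $A$, which some applications forbid.

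**Reading case (c).** The guarantee we study covers shifts of any size. In case (c), a useful fair model needs further information, such as target data or a bound on the shift.

## 8 Conclusion and future work

For generic sources with rich state spaces, the causal graph decides whether equalized odds can be guaranteed under shift, and whether error rates can be held fixed as well. Corresponding existence criteria for demographic parity and equal opportunity remain open, as does the case of a confounded sensitive attribute.

## Appendix A: Properties of reductions

A function is a *contrast in* $s$ if its sum over $x_s$ is identically zero. In Appendices A, B and E, $\theta$ denotes any target of the source model. This includes the source model itself.

**Lemma 1.** *If $L$ is exposed and a reduction drops no sink of $L$, then its end set contains $L$.*

*Proof.* Suppose that the current set contains $L$. A dropped node that belonged to $L$ would be a sink of $L$. A district that meets $L$ contains a district of $L$, hence a mutable node, so it cannot be cut. ∎

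When no move protecting $Z$ remains, the current set is exposed and its sinks lie in $Z$. By Lemma 1 it is the largest such set. For $Z=B\cup\{R\}$ this is $H(R)$. For $Z=B$ it is $U$, since a set whose sinks lie in $B$ is contained in $\mathrm{An}$.

Lemma 1 also shows that a reduction protecting $B$ retains $U$, and retains $H(R)$ unless it drops $R$. In particular, any probe that it cuts is free.

**Lemma 2.** *Suppose that $\mathrm{fa}(D_Y)\subseteq B$. If a reduction protecting $B$ cuts a district $D\ne D_Y$ with $Y\in\mathrm{fa}(D)$, then $D$ contains a free probe.*

*Proof.* If $Y\notin D$, then $D$ contains a child of $Y$. Suppose that $Y\in D$. The connected set $D_Y\subseteq B$ loses no node by dropping, so it is cut all at once, and $D_Y\subsetneq D$. Some node of $D\setminus D_Y$ has a bidirected edge to $D_Y$. That node lies outside $\mathrm{An}$, because $D_Y$ is a district of $\mathrm{An}$. In both cases a probe is cut, so it is free. ∎

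**Lemma 3.** *Let $L$ be exposed. Let $k(x_{\mathrm{fa}(L)})$ be a contrast in every sink of $L$ outside $Z$. If $\pi$ protects $Z$ and ends at $K$, then*
$$\Phi_\pi\big(k\,\theta[V\setminus L]\big)=\begin{cases}k\,\theta[K\setminus L]&\text{if }L\subseteq K,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Use induction on the moves. Suppose that the current set $K$ contains $L$. A cut district $D$ is disjoint from $L$, and cutting it removes the factor $\theta[D]=P[D]$. Dropping $s\notin L$ gives $k\,\theta[K\setminus(L\cup\{s\})]$, because $k$ does not involve $x_s$. Dropping $s\in L$ gives zero, because $k$ is a contrast in $s$ and $\theta[K\setminus L]$ does not involve $x_s$. Once zero, the function stays zero. ∎

Call $K$ *$Z$-reachable* if it is exposed and is the end set of a reduction protecting $Z$.

**Lemma 4 (Expansion).** *Suppose that, for every $Z$-reachable $K$, all reductions that protect $Z$ and end at $K$ send $\rho$ to the same function $\rho_K(x_{\mathrm{fa}(K)})$. With sums over $Z$-reachable sets, define*
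$$c_K=\rho_K-\sum_{L\subsetneq K}c_L\,\theta[K\setminus L].\tag{3}$$
*Then $c_K$ is a contrast in every sink of $K$ outside $Z$, and $\rho=\sum_Kc_K\,\theta[V\setminus K]$.*

*Proof.* Use induction on $|K|$. Put $\rho'=\rho-\sum_{L\subsetneq K}c_L\theta[V\setminus L]$. By Lemma 3, a reduction that protects $Z$ and ends at $K$ sends $\rho'$ to $c_K$. Let $s\notin Z$ be a sink of $K$. Extend the reduction by dropping $s$ and cutting down to $K'=\mathrm{core}(K\setminus s)$. The extension sends $\rho'$ to
$$\rho_{K'}-\sum_{L\subseteq K'}c_L\theta[K'\setminus L]=0 .$$
Cuts divide by positive functions, so $\sum_{x_s}c_K=0$.

Finally, $\mathrm{core}(V)$ contains every exposed set and is reached by cuts alone. That reduction is injective. It sends $\rho-\sum_Kc_K\theta[V\setminus K]$ to zero, by Lemma 3 and (3). ∎

When $Z=B$, no move sums over $a$ or $y$. Lemmas 3 and 4 then hold separately on each *slice*, meaning each fixed value of $(a,y)$.

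## Appendix B: Theorem 2, span of the targets

For $v\in K$, let $\delta_v(x_v,x_{\mathrm{pa}(v)})$ be a contrast in $v$, and write $\delta_K=\prod_{v\in K}\delta_v$. Call $\delta_K$ *elementary* if, for some point $z$ and values $z_v'\ne z_v$,
$$\delta_v=\big(\mathbb 1\{x_v=z_v\}-\mathbb 1\{x_v=z'_v\}\big)\,\mathbb 1\{x_{\mathrm{pa}(v)}=z_{\mathrm{pa}(v)}\}.$$
An elementary product is a difference of two indicators in each sink of $K$. It fixes every other coordinate of $\mathrm{fa}(K)$ at $z$. These products therefore span the functions of $x_{\mathrm{fa}(K)}$ that are contrasts in all sinks. On a slice $(a,y)$, those with $(z_A,z_Y)=(a,y)$ span the functions that are contrasts in all sinks other than $Y$.

**Lemma 5.** *Let $K$ be exposed, with districts $K^1,\dots,K^\ell$. Choose a mutable root $m_i\in K^i$ for each $i$, and any contrasts $\delta_v$. There is a model inducing $P$ that has, for all small $t\in\mathbb R^\ell$, a target with distribution*
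$$Q_t=\sum_{I\subseteq\{1,\dots,\ell\}}\Big(\prod_{i\in I}t_i\Big)\,\delta_{K^I}\,\theta[V\setminus K^I],\qquad K^I=\bigcup_{i\in I}K^i .$$
*The parameter $t_i$ enters only the mechanism of $m_i$. Any choice of mutable mechanisms for the source model gives the same distribution in the new model.*

*Proof.* Choose a spanning tree of bidirected edges in each $K^i$. Append an independent uniform sign $\sigma_e\in\{\pm1\}$ to the latent on each tree edge. For $v\in K$ define
$$\tilde\theta_v=\theta_v+\eta_v\,\delta_v\prod_{\text{tree edges }e\text{ at }v}\sigma_e .$$
This is a positive mechanism for small $\eta_v$. Expand a product of such mechanisms and average over the signs. A term survives only if, for each tree edge, it uses the perturbation at both ends or at neither. Its perturbed nodes therefore form a union of districts.

The new model uses $\tilde\theta_v$ on $K\setminus M$ and the source mechanisms elsewhere. Every district has a mutable node. So when the mutable mechanisms ignore the signs, no perturbation survives. Hence the new model induces $P$, and the last claim holds.

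For the target, use $\tilde\theta_v$ on all of $K$ and $\theta_v$ elsewhere. Fix small nonzero $\eta_v$ at the non-roots, and let $t_i=\prod_{v\in K^i}\eta_v$ vary through the root. ∎

*Proof of Theorem 2.* Equation (1) gives $\mathcal Q(P)\subseteq\mathcal W(P)$. Conversely, let $\mu\in\mathcal W(P)$. Lemma 4 with $Z=\emptyset$ writes $\mu$ as a combination of functions $\delta_K\theta[V\setminus K]$, with $K$ exposed and $\delta_K$ elementary. By Lemma 5, each is a coefficient of a polynomial family $Q_t$ in $\mathcal Q(P)$. Each therefore lies in the span of $\mathcal Q(P)$. ∎

## Appendix C: Generic properties of the source

Define
$$T(x_B)=\sum_{x_{\mathrm{An}\setminus B}}P[\mathrm{An}\setminus U].$$
The set $\mathrm{An}\setminus U$ is a union of districts of $\mathrm{An}$ without mutable nodes. Hence $T$ is determined by $P$, and in every target
$$Q(y\mid a)=\sum_{x_{B\setminus\{A,Y\}}}Q[U]\,T.\tag{4}$$

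A polynomial in the parameters that is nonzero at one point is nonzero almost everywhere. The point may lie on the boundary of the parameter space.

**Lemma 6.** *Almost every source model has the following properties.*

*(i) Let $D$ be connected by bidirected edges, let $R$ be a feature, and let $R,Y\in\mathrm{fa}(D)$. For each value of the other variables, the vectors $P[D]|_{y=0}$ and $P[D]|_{y=1}$, indexed by $x_R$, are not proportional.*

*(ii) If $J$ contains a child of $Y$ but not $Y$, then $P[J]$ depends on $y$.*

*(iii) Let $S$ be any set of sinks of $U$ other than $Y$. At every point $z$, and for all values $z'_s\ne z_s$, the mixed difference of $T$ between $z_s$ and $z'_s$, over $s\in S$, is nonzero.*

*(iv) Let $m\in M\cap\mathrm{An}$, let $a\ne a'$, and fix $y$. For some choice of the other mutable mechanisms, $Q(y\mid a)$ and $Q(y\mid a')$ are not proportional as functions of the mechanism of $m$.*

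*Proof.* Each claim follows from the non-vanishing of finitely many polynomials. We give a point for each.

(i) Label two values of $x_R$ as 0 and 1. Take a shortest bidirected path $v_1,\dots,v_j$ in $D$ with $R\in\mathrm{fa}(v_1)$ and $Y\in\mathrm{fa}(v_j)$. Let its latents $\xi_1,\dots,\xi_{j-1}$ be fair bits, and put $\xi_0=x_R$ and $\xi_j=y$. At the given values of the other variables, let the factor of $v_i$ be $\mathbb 1\{\xi_{i-1}=\xi_i\}$. These are valid mechanisms, since $R$ can occur on the path only as $v_1$, and $Y$ only as $v_j$. Make the other mechanisms uniform. The resulting $2\times2$ block of $P[D]$ is a positive multiple of the identity.

(ii) Let the child copy $Y$, and make the other mechanisms uniform.

(iii) Let each $v\in\mathrm{An}\setminus U$ take the value $z_v$ exactly when all its parents are at $z$. Then $T(z)=1$. At any other corner of the difference, $x_s\ne z_s$ for some $s\in S$. Follow a directed path from $s$ to $Y$, and let $b$ be its first node after $s$ that lies in $B$. The intermediate nodes lie outside $U$. So does $b$, because its predecessor is either the sink $s$ or lies outside $\mathrm{fa}(U)$. All these nodes are forced away from $z$. But $x_b=z_b$ at this corner, so $T=0$ there. The mixed difference is 1.

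(iv) Code $a$ as 1 and $a'$ as 0. Let each $v\in\mathrm{An}$ take values in $\{0,1\}$, with probability $\eta(1+\sum_{w\in\mathrm{pa}(v)}x_w)$ of being 1, for small $\eta$. Add a small $u$ to this probability at $m$. Then $Q(Y{=}1\mid x_A)=b_0+b_1x_A+b_2u$. Here $b_1,b_2>0$, because $A$ and $m$ are ancestors of $Y$. For either $y$, the ratio between the two groups varies with $u$, so a $2\times2$ determinant is nonzero. ∎

**Lemma 7 (Matching).** *Suppose that the state spaces are rich and $\mathrm{fa}(D_Y)\subseteq B$. Fix a group $a$. For almost every source model there are functions $k_0,k_1$ of $x_{B\setminus\{A,Y\}}$ such that:*

1. *both are contrasts in every sink of $U$ other than $Y$;*
2. *$k_0\,T|_{y=0}=k_1\,T|_{y=1}$;*
3. *the sum of this common function is nonzero.*

*Proof.* If $Y\in U$, then $T$ does not depend on $y$. Take $k_0=k_1$ to be an elementary $\delta_U$ restricted to the slice of its base point, and apply Lemma 6(iii).

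Suppose that $Y\notin U$. Then $T$ is $P[D_Y]$ times a factor free of $y$. Write $T|_{y=1}=\tau p$ and $T|_{y=0}=\tau(1-p)$, where
$$p=P[D_Y]|_{y=1}\big/P[D_Y\setminus Y].$$
The function $\tau$ does not involve the mechanism of $Y$. We set $k_0=\kappa p$ and $k_1=\kappa(1-p)$. It suffices that $\kappa$ and $\kappa p$ are contrasts in the sinks of $U$, and that $\sum\kappa\tau p(1-p)\ne0$.

Split the sinks of $U$ into the set $S'$ of those in $\mathrm{fa}(D_Y)$ and the rest, $S''$. Let $\Omega$ be the set of joint values of $S'$. Take $\kappa$ to be the product of a function $\kappa'$ on $\Omega$, a difference of two indicators in each node of $S''$, and an indicator fixing all other coordinates at a point $z$.

Since $p$ does not involve $S''$, we regard it as a vector in $\mathbb R^\Omega$. Let $\tau'\in\mathbb R^\Omega$ be the mixed difference of $\tau$ over $S''$. By Lemma 6(iii), no entry of $\tau'$ is zero.

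Let $E\subseteq\mathbb R^\Omega$ be spanned by the functions that omit some coordinate, with $E=0$ if $S'$ is empty. Richness gives
$$\dim E\le(n-1)|\Omega|/(2n)<|\Omega|/2 .$$
The contrast requirements say that $\kappa'$ is orthogonal to $E+pE$. A suitable $\kappa'$ therefore exists unless
$$\tau'p(1-p)=\alpha+\beta p\qquad\text{for some }\alpha,\beta\in E.\tag{5}$$
For each $(\alpha,\beta)$, this is a quadratic equation with nonzero leading coefficient in every entry of $p$, so it has finitely many solutions. For fixed $\tau'$, the vectors $p$ satisfying (5) thus form a semialgebraic set of dimension at most $2\dim E<|\Omega|$. This set is null.

With the other parameters fixed, $p$ is a linear function of the table $\theta_Y(1\mid\cdot)$. By Fubini's theorem, it remains to show that this map is onto $\mathbb R^\Omega$ for almost all other parameters. After clearing denominators, this is the non-vanishing of a minor, so one example suffices.

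Take a spanning tree of $D_Y$. Make its latents uniform on copies of $\Omega$, which richness allows, and make the other latents constant. Let $v\in D_Y\setminus Y$ take the value $z_v$ exactly when all tree latents at $v$ equal one point of $\Omega$ that agrees with $x$ on $\mathrm{pa}(v)\cap S'$. Condition on all these nodes being at $z$, an event of positive probability. Each tree latent at $Y$ then records the parents in $S'$ of the branch behind it. Together with $x_{\mathrm{pa}(Y)}$, these latents determine $x_{S'}$. Different entries of $p$ therefore average disjoint, non-empty sets of entries of $\theta_Y(1\mid\cdot)$, and the map is onto. ∎

## Appendix D: Theorem 1, existence

In each case we construct a function $h$ free of $y$. Its rates are equal across groups in every target, and differ between the labels in the source. The classifier is $\frac12+h/(2\max|h|)$.

Given distinct distributions $p_0,p_1$ of $x_R$, put $d=p_1-p_0$ and
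$$g(x_R)=\frac{d(x_R)-\sum d\,p_0}{\sum d^2}.\qquad\text{Then}\quad\sum_{x_R}g\,p_y=y.\tag{6}$$

### D.1 The case $\mathrm{fa}(D_Y)\not\subseteq B$

Pick $R\in\mathrm{fa}(D_Y)\setminus B$. We have $Q[\mathrm{An}]=Q[U]\,P[\mathrm{An}\setminus U]$, and the first factor does not involve $x_R$. So the law of $R$ given $A$ and the rest of $\mathrm{An}$ is the same in all targets.

Only the factor $P[D_Y]$ of $P[\mathrm{An}\setminus U]$ involves $y$. By Lemma 6(i), the conditional law differs between the labels at every value of the other variables. Apply (6) at each such value and take $h=g$. Its rates equal $y$ in every group and every target.

### D.2 The case of a free probe

From now on, $\mathrm{fa}(D_Y)\subseteq B$. We first define weights that will also be used in D.3. Let $\pi$ protect $B$, cut no probe, and end at a set $K$ with $Y\notin K\setminus U$. Fix any point $z$ and set
$$w=\frac{T}{\prod_{D\text{ cut}}P[D]}\ \mathbb 1\{x_v=z_v\text{ for all cut nodes }v\notin B\cup\mathrm{fa}(K)\}.$$

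This weight is free of $y$. By Lemma 2, the only divisor that can involve $y$ is $P[D_Y]$. If $Y\in U$, this divisor is absent and $T$ is free of $y$. If $Y\notin U$, it is present and cancels the same factor in $T$.

A divisor never involves a variable dropped earlier, and no node of $B\cup\mathrm{fa}(K)$ is dropped. Hence, whenever $\Phi_\pi\mu$ involves only variables in $B\cup\mathrm{fa}(K)$,
$$\langle w,\mu\rangle_{a,y}=\sum_{x_{(B\cup\mathrm{fa}(K))\setminus\{A,Y\}}}T\;\Phi_\pi\mu.\tag{7}$$

Choose a free probe $R$ with no other free probe among its ancestors. Build $\pi$ as follows.

1. Drop all nodes that are ancestors of neither $Y$ nor $R$. Now $R$ is a sink.
2. Continue while protecting $B\cup\{R\}$, until the district $D$ of $R$ contains no mutable node. This happens because $R\notin H(R)$.
3. Drop $R$, and continue to $U$ while protecting $B$.

This reduction cuts no probe, by the choice of $R$. Also $Y\in\mathrm{fa}(D)$. Indeed, either $R$ is a child of $Y$, or the connected set $D_Y\cup\{R\}$ lies in $D$.

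By Lemma 6(i), we can apply (6) to the conditional laws $P[D]/P[D\setminus R]$. The resulting $g$ is free of $y$ and involves no variable dropped before $R$. If $K'$ is the current set just before $R$ is dropped, then
$$\sum_{x_R}g\,Q[K']=y\,Q[K'\setminus R].$$
Thus $\Phi_\pi(gQ)=y\,Q[U]$. By (7) and (4), $\langle wg,Q\rangle_{a,y}=y\,Q(y\mid a)$. So $h=wg$ has rates $y$ everywhere. This proves (a).

### D.3 The case of Condition 2

Suppose that Condition 1 fails, and take $R$ and $J$ from Condition 2. The label has a parent, and that parent lies in $B$. Hence $Y\notin J$.

Take a reduction protecting $B$ that ends at $H(R)=U\cup J$. It cuts no probe, since none is free. Put $\varphi=P[J]|_{y=1}-P[J]|_{y=0}$. Then $\Phi_\pi(\varphi Q)=\varphi\,Q[U]\,Q[J]$. Since $\mathrm{fa}(J)\cap B=\{Y\}$, the sum in (7) factors, and (4) gives
$$r_{a,y}(w\varphi,Q)=\sum_{x_{\mathrm{fa}(J)\setminus Y}}\varphi\;Q[J]\big|_y .$$
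This does not involve $a$, because $A\notin\mathrm{fa}(J)$. In the source, the two rates differ by $\sum\varphi^2$, which is positive by Lemma 6(ii). Taking $h=w\varphi$ proves existence in (b). ∎

## Appendix E: Theorem 1, non-existence

Assume that Condition 1 fails and that the source satisfies Lemmas 6 and 7. Let $f$ be robustly fair. We allow $f$ to take any real values. Assume also that **either $f$ is stable or Condition 2 fails**. Fix a target $\theta$ of the source model, and let $r_0,r_1$ be the rates of $f$ there. We prove that $r_0=r_1$.

**Step 1: The rates ignore upstream mechanisms.** Consider any model built in Lemma 5, and let $m\in M\cap\mathrm{An}$. Fix $y$ and two groups $a\ne a'$. With the other mechanisms fixed, $\alpha_a=\langle f,Q\rangle_{a,y}$ and $\beta_a=\langle1,Q\rangle_{a,y}$ are affine in the mechanism of $m$. Fairness gives the polynomial identity
$$\alpha_a\beta_{a'}=\alpha_{a'}\beta_a .$$

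By Lemma 6(iv) and the last claim of Lemma 5, $\beta_a$ and $\beta_{a'}$ are not proportional for some choice of the other mutable mechanisms. This is the non-vanishing of a polynomial, so it holds for a dense set of choices.

For such a choice, one of the two, say $\beta_a$, is nonconstant. It is irreducible and does not divide $\beta_{a'}$, so it divides $\alpha_a$. The common rate $\alpha_a/\beta_a$ is therefore constant. By continuity, the rate is independent of the mechanism of $m$ for all choices.

**Step 2: A product formula.** Let $K\supseteq U$ be exposed. Let $K_1$ be the union of its districts that meet $U$, and let $J=K\setminus K_1$. We claim that, for any contrasts $\delta_v$,
$$\langle f,\delta_K\theta[V\setminus K]\rangle_{a,y}=\psi_y(\delta_J)\,\langle1,\delta_{K_1}\theta[V\setminus K_1]\rangle_{a,y},\tag{8}$$
where
$$\psi_y(\delta_J)=\frac{\langle f,\delta_J\theta[V\setminus J]\rangle_{a,y}}{\langle1,\theta[V]\rangle_{a,y}}$$
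does not depend on $a$.

Apply Lemma 5, choosing the roots in $K_1$ from $M\cap\mathrm{An}$. The roots in $J$ lie outside $\mathrm{An}$, since $M\cap\mathrm{An}\subseteq U$. Split $t=(t',t'')$ accordingly. The base rate $Q_t(y\mid a)$ depends only on $t'$. By Step 1, the rate of $f$ depends only on $t''$. Hence
$$\langle f,Q_t\rangle_{a,y}=\frac{\langle f,Q_{(0,t'')}\rangle_{a,y}}{\langle1,Q_0\rangle_{a,y}}\ \langle1,Q_{(t',0)}\rangle_{a,y}.$$
The fraction is the common rate, so it does not depend on $a$. Comparing coefficients of $\prod_it_i$ proves (8). If $J=\emptyset$, then $\psi_y=r_y$. If $J\ne\emptyset$ and $f$ is stable, then $\psi_y=0$.

**Step 3: Terms that the classifier cannot detect.** Let $K$ be $B$-reachable, with $Y\in\mathrm{fa}(K\setminus U)$. Let $c(x_{\mathrm{fa}(K)})$ be a contrast in every sink of $K$ other than $Y$. We claim that
$$\langle f,c\,\theta[V\setminus K]\rangle_{a,1}=0.\tag{9}$$
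It suffices to treat an elementary $c=\delta_K$ based in the slice $(a,1)$.

Suppose first that $K_1\ne U$. Then $K_1$ contains a node outside $\mathrm{An}$, because any bidirected neighbour of $U$ in $\mathrm{An}$ belongs to $U$. In the last factor of (8), sum out $V\setminus\mathrm{An}$ in reverse topological order. Each mechanism sums to one until the first contrast is reached, which sums to zero. This gives (9).

Suppose now that $K_1=U$. Then $J=K\setminus U$ is non-empty and has no bidirected edge to $U$. If $f$ is stable, then $\psi_1(\delta_J)=0$ and we are done.

Otherwise Condition 2 fails, and $\mathrm{fa}(J)\cap B$ contains a node $b\ne Y$. If $Y\in J$, take $b$ to be a parent of $Y$. If $Y\notin J$, then $J$ contains a child $R$ of $Y$. This probe is not free, and $H(R)\subseteq K$ by Lemma 1. So $R\in H(R)\setminus U\subseteq J$, and the failure of Condition 2 for $R$ supplies $b$.

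If $b=A$, then $\delta_J$ vanishes outside group $a$. Evaluating $\psi_1(\delta_J)$ in another group shows that it is zero.

If $b\ne A$, then $b\in\mathrm{fa}(U)$. The support of $\delta_J$ uses at most two values of $x_b$, and $b$ has at least four values. Choose an elementary $\delta'_U$, based in the slice $(a,1)$, whose support avoids those two values. Then $\delta'_U\delta_J=0$, so (8) gives
$$0=\psi_1(\delta_J)\,\langle1,\delta'_U\theta[V\setminus U]\rangle_{a,1}.$$
The last factor is a mixed difference of $T$, which is nonzero by Lemma 6(iii). Again $\psi_1(\delta_J)=0$. This proves (9).

**Step 4: Comparing the labels.** Fix $a$ and take $k_0,k_1$ from Lemma 7. Let $\nu\ne0$ be the sum in that lemma. Define two functions of the features,
$$\mu_y=k_y\,\theta[V\setminus U]\big|_{a,y}\qquad(y=0,1).$$
Both have total sum $\nu$. Each $k_y$ is a combination of elementary products on the slice $(a,y)$. So (8) with $K=U$ gives
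$$\sum f\mu_y=r_y\,\nu.\tag{10}$$

Regard $\rho=\mu_0-\mu_1$ as a function on the slice $(a,1)$. Let $\pi$ protect $B$ and end at an exposed set $K$. By Lemma 2, its divisors are the same for both labels, except for $P[D_Y]$. That divisor occurs exactly when $Y\notin K$. In that case, part 2 of Lemma 7 says that $k_0P[D_Y]|_{y=0}=k_1P[D_Y]|_{y=1}$. Lemma 3 therefore gives
$$\Phi_\pi\rho=\rho_K:=k_j\,\theta[K\setminus U]\big|_{y=0}-k_1\,\theta[K\setminus U]\big|_{y=1},\tag{11}$$
where $j=0$ if $Y\in K$ and $j=1$ otherwise. This function depends on $\pi$ only through $K$, and it involves only $\mathrm{fa}(K)$. By Lemma 4,
$$\rho=\sum_Kc_K\,\theta[V\setminus K]$$
on the slice, with the sum over $B$-reachable sets. We need two properties of the coefficients.

First, $c_K=0$ if $Y\notin\mathrm{fa}(K\setminus U)$. In that case $\theta[K\setminus U]$ is free of $y$. Moreover, either $Y\in U$ and $k_0=k_1$, or $Y\notin K$ and $j=1$. So $\rho_K=0$. The same holds for every reachable subset of $K$, and (3) gives $c_K=0$.

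Second, $c_K$ is a contrast in every sink $s\ne Y$ of $K$. For $s\notin B$ this is part of Lemma 4. If $s\in B$, then $s$ is not a parent of any node of $U\subseteq K$, so $s\in U$. It is then a sink of every $L$ with $U\subseteq L\subseteq K$, and no $\theta[K\setminus L]$ involves $x_s$. Both $k_0$ and $k_1$ are contrasts in $s$. The claim follows from (11) and (3) by induction.

Thus (9) applies to every nonzero term, and $\sum f\rho=0$. By (10), $r_0=r_1$. This proves non-existence in (b) and (c).

**Step 5: Approximate fairness.** In case (c), consider two seminorms on the finite-dimensional space of real-valued classifiers:
$$\sup_{Q\in\mathcal Q(P)}\ \max_{a,a',y}|r_{a,y}-r_{a',y}|\qquad\text{and}\qquad\sup_\theta\ \max_a|r_{a,1}-r_{a,0}|,$$
where $\theta$ ranges over targets of the source model. Both are at most $2\max|f|$. By Step 4, the second vanishes on the null space of the first. On the quotient by that null space the first is a norm, so it bounds the second up to a constant $\Lambda$. ∎
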